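# The Largest Normal Component in the Central Limit Theorem, and Bayes MMSE Performance when the Noise is Only Asymptotically Gaussian

Claude

*Autonomous unpublished manuscript*

***Abstract*—Donoho and Reeves denoise a sparse signal at an unknown noise level by estimating the largest normal component of the data. But noise is often Gaussian only because it is a sum of $m$ small terms, and such a sum may have no normal component at all. How close is it to having one? We show that giving up a fraction $\delta$ of the variance makes the error in the central limit theorem exponentially small, exactly when the terms obey Cramér's condition. For light-tailed terms with skewness $\gamma\ne0$, the exponent is asymptotic to $\pi^2m\delta^3\log(1/\delta)/(96\gamma^2)$. We then show that the Donoho–Reeves rule, trained on $n$ observations, attains the MMSE when $m/\log n\to\infty$, and in general not otherwise. The tools are Hankel determinants, the Toda equation and Gauss quadrature.**

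## I. Introduction

Consider observations

$$Y_i=X_i+\sigma Z_i,\qquad i=1,\dots,n, \tag{1}$$

where the $X_i$ are iid $F_X$, the $Z_i$ are iid and independent of them, and $F_X$ has an atom at zero. Neither $F_X$ nor $\sigma$ is known. For standard normal $Z_i$, Donoho and Reeves [1] proposed a rule for attaining the Bayes risk. It estimates $\sigma$ by the *largest normal component* in a Kolmogorov–Smirnov (KS) neighborhood of the empirical CDF, using

$$\sigma^+(\kappa;F)=\sup\{s:\ |F-\Phi_s\star H|_{KS}\le\kappa\text{ for some CDF }H\},$$

where $\Phi_s$ is the $N(0,s^2)$ law. They announced, without a precise statement or proof, that the rule also works when the errors are only asymptotically Gaussian.

The basic example of such an error is

$$Z=(\xi_1+\dots+\xi_m)/\sqrt m\ \sim\ G_m,$$

with the $\xi_j$ iid copies of a variable $\xi$ of mean 0 and variance 1. If $\xi$ is bounded, no $G_m$ has a normal component. This raises a question: *how large a normal component does the central limit theorem produce, and to what accuracy?* For $0<\delta<1$ put

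$$D_m(\delta)=\inf_H|G_m-\Phi_{\sqrt{1-\delta}}\star H|_{KS},\qquad \Delta_m(\kappa)=1-\sigma^+(\kappa;G_m)^2 .$$

The Berry–Esseen theorem gives $D_m(\delta)=O(m^{-1/2})$ when $E|\xi|^3<\infty$. We show that $D_m(\delta)$ decays exponentially in $m$ if and only if $\xi$ obeys Cramér's condition. No moment beyond the second is needed. If $\xi$ also has an exponential moment and $\gamma_3=E\xi^3\ne0$, then

$$\log\frac1{D_m(\delta)}\sim\frac{\pi^2}{96\gamma_3^2}\,m\delta^3\log\frac1\delta,\qquad \delta\to0,\quad m\delta^3\to\infty. \tag{2}$$

When $\gamma_3=0$ we find the order of the exponent, but not its constant.

These results determine when the rule of [1] tolerates such noise. Absorbing the Berry–Esseen error into the KS radius would require $m\gg n/\log n$. The true threshold is $m\gg\log n$. Below it the rule can fail even though $m\to\infty$, so the announcement in [1] needs a rate condition.

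In the statistical literature, the neighborhood method goes back to Donoho [2]. Kim and Sen [3] give convergence rates for the estimated largest normal component, and Kotekal and Gao [4] give minimax rates for the noise level under sparsity. Both assume exactly Gaussian noise. Chen, Deb and Ignatiadis [5] quantify how the error of the normal approximation degrades empirical Bayes methods. Our question is different, since the approximating law may have a non-Gaussian factor $H$.

The closest work we know is that of Zhilova [6], who approximates a sum by another sum whose terms have a normal component and match a fixed number of moments. There the error is polynomial in $m$, and the size of the component is not quantified. Here the component carries almost all the variance, the error is exponentially small, and there is a matching lower bound.

Several tools are borrowed. Hankel determinants of deconvolved moments and Gauss quadrature are used for normal mixtures by Lindsay [7] and by Wu and Yang [8]. Our moment problem is a finite version of Marcinkiewicz's theorem [9]; see [10] for a different quantitative version. The truncation and ridge arguments come from the theory of decompositions of laws [11]. The continuum limit of the Toda equation and its hodograph solution are classical [12], as is Nagumo's method of shrinking discs [13].

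## II. The Moment Problem

### A. Positivity and the Toda Equation

Let $\Psi$ be analytic near 0 and real on the real axis, with $\Psi(0)=0$. Define a linear functional on polynomials by $\mathcal L_\Psi(x^j)=(e^\Psi)^{(j)}(0)$. Call $\Psi$ *$k$-positive* if $\mathcal L_\Psi(q^2)>0$ for every nonzero real polynomial $q$ of degree at most $k$.

We recall Gauss quadrature [14, Ch. 1]. If $\Psi$ is $k$-positive and $1\le j\le k+1$, there is a probability law with $j$ atoms whose moments agree with $\mathcal L_\Psi$ through order $2j-1$. For $j=k$, its moment of order $2k$ is at most $\mathcal L_\Psi(x^{2k})$.

Convolving the laws with $k+1$ atoms shows that *a sum of $k$-positive functions is $k$-positive*. Rescaling $z$ by a nonzero real number also preserves $k$-positivity, and $vz^2$ is $k$-positive for every $v>0$.

Let $\tau_j=\det[(e^\Psi)^{(p+q)}]_{0\le p,q<j}$ and $\tau_0=1$. The Desnanot–Jacobi identity gives

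$$a_j:=\tau_{j+1}\tau_{j-1}/\tau_j^2=(\log\tau_j)''.$$

Hence $a_{j+1}-2a_j+a_{j-1}=(\log a_j)''$, with $a_0=0$ and $a_1=\Psi''$. Summing twice,

$$a_j=j\Psi''+\sum_{i=1}^{j-1}(j-i)(\log a_i)''. \tag{3}$$

By Sylvester's criterion, $\Psi$ is $k$-positive exactly when $a_1(0),\dots,a_k(0)$ are finite and positive.

### B. Nearly Normal Cumulants

**Lemma II.1.** *Let $v>0$. Suppose $\Psi$ is analytic on $|z|<R$, with $|\Psi''-v|\le v/8$ there. Then $\Psi$ is $k$-positive whenever $1024k<vR^2$.*

*Proof.* Rescale so that $v=1$. Put $\rho=R/2$, $d_j(z)=\rho-16\sqrt j-|z|$, $b_j=a_j/j-1$ and $\ell_j=a_j'/a_j$. We show by induction on $j\le k$ that, on the disc $\{d_j>0\}$, the function $a_j$ is analytic and

$$|b_j|\le\tfrac12,\qquad|\ell_j|\le(\rho d_j)^{-1/2}.$$

This suffices, because $d_k(0)>0$.

By (3), $b_j=b_1+j^{-1}\sum_{i<j}(j-i)\ell_i'$. On $|z|<\rho$ we have $|b_1|\le1/8$ and $|b_1'|\le1/(8\rho)$. For $i<j$, Cauchy's estimate with radius $d_i/2$ gives

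$$|\ell_i'|\le3\rho^{-1/2}d_i^{-3/2},\qquad|\ell_i''|\le12\rho^{-1/2}d_i^{-5/2}.$$

Let $\omega=8/\sqrt j$. Then $d_i\ge d_j+\omega(j-i)$, $\rho\ge j\omega$ and $j\omega^2=64$. Therefore

$$|b_j|\le\frac18+\frac3{j\sqrt\rho\,\omega^{3/2}}\sum_{h=1}^{j-1}h^{-1/2}\le\frac18+\frac6{64},$$

$$|b_j'|\le\frac1{8\rho}+\frac{12}{j\omega\sqrt\rho}\sum_{h\ge1}(d_j+\omega h)^{-3/2}\le\Big(\frac18+\frac{24}{64}\Big)(\rho d_j)^{-1/2}.$$

Since $\ell_j=b_j'/(1+b_j)$, the induction closes. □

### C. One Higher Cumulant

Fix $r\ge3$ and $\gamma_r\ne0$, and define

$$K(z)=\frac{z^2}2+\frac{\gamma_rz^r}{r!},\qquad N_k=\inf\{N>0:\ NK\text{ is }k\text{-positive}\}.$$

For $\epsilon>-1$,

$$N(K+\epsilon z^2/2)\ \text{ is a rescaling of }\ (1+\epsilon)^{r/(r-2)}NK. \tag{4}$$

So $NK$ is $k$-positive for every $N>N_k$.

Let $\theta_r=2\pi/r$ if $\gamma_r>0$, and $\theta_r=\pi/r$ if $\gamma_r<0$. On the ray $\arg\zeta=\theta_r$,

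$$\gamma_r\operatorname{Re}(\zeta^r)=|\gamma_r||\zeta|^r>|\gamma_r||\operatorname{Re}\zeta|^r. \tag{5}$$

**Lemma II.2.** *There are $c,C>0$ such that $ck\le N_k\le Ck$ for all large $k$.*

*Proof.* The upper bound is Lemma II.1 with $v=N$ and a small fixed $R$.

For the lower bound, use (5) to fix a large $\zeta$ with $\operatorname{Re}K(\zeta)\ge1+\max\{0,K(\operatorname{Re}\zeta)\}$. Let $b$ be the maximum of $|K|$ on $|z|\le2|\zeta|$, and let $N=k(\log2)/b$.

Put $q_z(x)=\sum_{j\le k}(zx)^j/j!$. Then $\mathcal L_{NK}(q_zq_w)$ is the Taylor polynomial of $e^{NK(z+w)}$ of degree $k$ in each variable. For $|z|=|w|=|\zeta|/2$, Cauchy's estimate bounds the remainder by $4\cdot2^{-k}e^{bN}=4$.

If $NK$ were $k$-positive, then $|\mathcal L_{NK}(q^2)|\le\mathcal L_{NK}(q\bar q)$ for $q=q_{\zeta/2}$. This gives $e^{N\operatorname{Re}K(\zeta)}\le e^{NK(\operatorname{Re}\zeta)}+8$, which is false for large $k$. □

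### D. The Skewed Case

**Theorem II.1.** *If $r=3$, then $N_k\le96\gamma_3^2k/\pi^2$ for every $k$, and $N_k\sim96\gamma_3^2k/\pi^2$ as $k\to\infty$.*

*Proof.* By rescaling we may take $\gamma_3=1$. We will use Pringsheim's theorem: a power series with nonnegative coefficients and finite positive radius of convergence is singular at the positive point of its circle of convergence.

*Step 1: nonnegative coefficients.* The function $NK$ is a rescaling of $tz^2/2+z^3/6$, with $t=N^{1/3}$. For the latter $a_1=t+z$, so in (3) we may set $z=0$ and differentiate in $t$. Write $a_j=jt(1-\beta_j(h))$ with $h=t^{-3}=1/N$. Then (3) becomes

$$\beta_j=\frac hj\sum_{i=1}^{j-1}(j-i)\big[1+\mathcal TU(\beta_i)\big],\qquad\beta_1=0, \tag{6}$$

where $U(\beta)=-\log(1-\beta)$ and $\mathcal T=9h^2\partial_h^2+12h\partial_h$.

Since $\mathcal Th^p=3p(3p+1)h^p$, each $\beta_j$ is a rational function that vanishes at 0 and has Taylor coefficients $\beta_{j,p}\ge0$. Moreover, $NK$ is $k$-positive exactly when $\beta_j(1/N)$ is finite and below 1 for all $j\le k$.

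Define a formal series $B(s)=\sum_{p\ge1}B_ps^p$ by

$$(sB)''=1+\mathcal TU(B), \tag{7}$$

with $\mathcal T$ now acting in $s$. This expresses $(p+1)(p+2)B_{p+1}$ as a polynomial in $B_1,\dots,B_p$ with nonnegative coefficients. The polynomial is homogeneous of weight $p$ when $B_i$ has weight $i$. Also

$$\sum_{i=1}^{j-1}(j-i)i^p\le\frac{j^{p+2}}{(p+1)(p+2)},$$

with ratio tending to 1 as $j\to\infty$. The inequality holds because, by convexity, the second difference of the right side at $i$ is at least $i^p$. Induction on $p$ in (6) now gives

$$\beta_{j,p}\le B_pj^p,\qquad\lim_{j\to\infty}\beta_{j,p}/j^p=B_p. \tag{8}$$

*Step 2: summing the series.* Let $\langle\cdot\rangle$ denote the average over $\theta\in[0,\pi]$. Let $w(u)=\sqrt{2u}$, and evaluate $w$ and $w'$ at $u=b+2\sqrt A\cos\theta$, where $0\le2\sqrt A<b$. Set

$$t=\langle w\rangle,\qquad x=\sqrt A\,\langle w\cos\theta\rangle=2A\langle w'\sin^2\theta\rangle,$$

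the last equality by parts. Both are analytic in $(A,b)$, including at $A=0$. Differentiating,

$$x_A=t_b=\langle w'\rangle>0,\qquad x_b=At_A=\sqrt A\,\langle w'\cos\theta\rangle\le0.$$

The Jacobian $\langle w'\rangle^2-\langle w'\cos\theta\rangle^2$ is positive. The local inverse therefore obeys $A_x=b_t$ and $A_t=Ab_x$, so for $A>0$,

$$A_{xx}=(\log A)_{tt}. \tag{9}$$

By homogeneity, $s=x/t^3$ and $A/(xt)$ depend only on $A/b^2$. Take $b=1/2$. Then $s$ has positive derivative in $A\in[0,1/16)$, and $A/(xt)=1$ at $A=0$. As $A\uparrow1/16$ we have $w\to\sqrt2\cos(\theta/2)$, so

$$t\to\frac{2\sqrt2}\pi,\qquad x\to\frac{\sqrt2}{6\pi},\qquad s\to s_*:=\frac{\pi^2}{96},\qquad\frac A{xt}\to9s_*.$$

Thus $A=xt(1-\tilde B(s))$, where $\tilde B$ is analytic on $[0,s_*)$ and $\tilde B(0)=0$. Substituting into (9) gives (7), so $B$ is the Taylor series of $\tilde B$. By Pringsheim's theorem it converges on $[0,s_*)$. By monotone convergence,

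$$B(s_*)=1-9s_*<1. \tag{10}$$

*Step 3: upper bound.* If $N\ge k/s_*$, then (8) and (10) give $\beta_j(1/N)\le B(s_*)<1$ for $j\le k$. Hence $N_k\le k/s_*$.

*Step 4: lower bound.* Suppose that $N_k<k/s_1$ for some $s_1>s_*$ and infinitely many $k$. For these $k$, the function $\beta_k$ has no pole on $[0,s_1/k]$ and is below 1 there. By Pringsheim's theorem its series converges at $s_1/k$. Fatou's lemma and (8) give $B(s_1)\le1$.

So on $(s_*,s_1)$ the function $B$ is analytic, is below 1, and solves (7). With $y=s/(1-B)$, that equation reads

$$s(1-9y)B''=1-2B'+12yB'+9y^2(B')^2.$$

By (10), $y>1/9$ on this interval, so the left side is at most 0. Since $B'>0$, the right side strictly exceeds its value at $y=1/9$, which is $(1-B'/3)^2\ge0$. This is a contradiction. □

*Remarks*

- From (6), $\beta_2=h/2$ and $\beta_3=4h(1+h)/(2-h)^2$. Hence $N_2=\gamma_3^2/2$ and $N_3=(1+\sqrt7/2)\gamma_3^2$.
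- Marcinkiewicz's theorem implies that a law whose cumulants above the third all vanish has no skewness. Theorem II.1 gives the sharp finite version: *if the cumulants of orders $4,\dots,2k$ vanish, the largest possible skewness is $(1+o(1))\pi/\sqrt{96k}$.* Quadrature constructs such laws. Conversely, any such law becomes $k$-positive after adding an arbitrarily small normal variable.

## III. The Construction: Normal Components of a Sum

### A. Formal Deconvolution

Let $\varphi$ be the characteristic function of $\xi$. We use two conditions.

- **(C)** Cramér's condition: $\limsup_{|t|\to\infty}|\varphi(t)|<1$.
- **(E)** $\xi$ is not normal, and $Ee^{b|\xi|}<\infty$ for some $b>0$.

Under (E), near the origin,

$$\Lambda(z)=\log Ee^{z\xi}=\frac{z^2}2+\sum_{j\ge r}\frac{\gamma_jz^j}{j!},$$

where $\gamma_r$ is the first nonzero cumulant above the second. Define $K$ and $N_k$ using this $r$ and $\gamma_r$.

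An exact factor $H$ would have cumulant function $\Psi(z)=m\Lambda(z/\sqrt m)-(1-\delta)z^2/2$. Put

$$N=m\delta^{r/(r-2)},\qquad R=\sqrt{N/\delta}=\sqrt m\,\delta^{1/(r-2)}.$$

Then $\Psi(Rz)=NK_\delta(z)$, where

$$K_\delta(z)=\frac{z^2}2+\sum_{j\ge r}\delta^{(j-r)/(r-2)}\frac{\gamma_jz^j}{j!}.$$

As $\delta\to0$, $K_\delta\to K$ uniformly on every fixed disc.

In Sections III.A–C we fix $\lambda>1$ and $Q\ge1$, and consider integers $k\ge1$ with $N/Q\le k\le QN$. The constants $c,C$, and the meaning of "small $\delta$", depend only on $\xi$, $\lambda$ and $Q$.

For fixed $\epsilon>0$, apply Lemma II.1 with $v=\epsilon N$ on a fixed disc of radius larger than $\sqrt{1024Q/\epsilon}$. It shows that for small $\delta$,

$$\text{both functions }\ N\big(\epsilon z^2/2\pm(K_\delta-K)\big)\ \text{ are }k\text{-positive}. \tag{11}$$

### B. Constructing the Factor

**Lemma III.1.** *Assume (C) and (E). If $N\ge\lambda N_k$ and $\delta$ is small, then $D_m(\delta)\le(C\delta)^k$. If $k$ and $N>N_k$ are held fixed as $\delta\to0$, then $D_m(\delta)=O(\delta^{k+1})$.*

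*Proof.* Choose $\epsilon\in(0,1)$ with $\lambda(1-\epsilon)^{r/(r-2)}>1$. By (4), $N(K-\epsilon z^2/2)$ is $k$-positive. Adding the first function in (11) shows that $NK_\delta$ is $k$-positive.

Let $W$ have the quadrature law of $NK_\delta$ with $k$ atoms, and let $H$ be the law of $W/R$. Cauchy's estimate gives $|\mathcal L_{NK_\delta}(x^j)|/j!\le2^{-j}e^{Ck}$. The moments of $W$ match through order $2k-1$, and $EW^{2k}\le\mathcal L_{NK_\delta}(x^{2k})$. Taylor's theorem therefore gives

$$|e^{NK_\delta(iu)}-Ee^{iuW}|\le e^{Ck}u^{2k},\qquad-1\le u\le1. \tag{12}$$

Let $d(t)$ be the difference between the characteristic functions of $G_m$ and $\Phi_{\sqrt{1-\delta}}\star H$. By (12),

$$|d(t)|\le e^{Ck}(t/R)^{2k}e^{-t^2/4},\qquad|t|\le R.$$

Condition (C) gives $|\varphi(u)|\le\max\{e^{-u^2/4},e^{-c}\}$ for all $u$. So $|d(t)|\le2e^{-t^2/4}+e^{-cm}$ for all $t$. Esseen's smoothing inequality [15, XVI.3], with $T=e^{cm}$, yields

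$$D_m(\delta)\le\int_{-T}^T\frac{|d(t)|}{|t|}\,dt+\frac CT\le e^{Ck}\Big(\frac k{R^2}\Big)^k+Ce^{-R^2/4}+Cme^{-cm}.$$

Since $m\ge R^2\ge k/(Q\delta)$, the first term is at most $(C\delta)^k$. The others are at most $\delta^{2k}$ for small $\delta$.

For fixed $k$ and $N$, use the quadrature law with $k+1$ atoms instead. Its atoms converge to those for $NK$ as $\delta\to0$. So (12) holds with right side $O(u^{2k+2})$, and the same computation applies. □

### C. The Obstruction

Write $M_F(z)=\int e^{zy}dF(y)$. The factor $H$ may have heavy tails, so we truncate it before comparing transforms.

**Lemma III.2.** *Let $a>0$, $s\le1$ and $\kappa\ge e^{-a^2}$. Suppose $M_F(\pm a)\le e^{2a^2}$ and $|F-\Phi_s\star H|_{KS}\le\kappa$. Then some compactly supported probability law $H'$ obeys*

$$|M_F(z)-e^{s^2z^2/2}M_{H'}(z)|\le20\kappa e^{5a|z|},\qquad z\in\mathbf C,\ |z|\le a/2.$$

*Proof.* By Markov's inequality, each tail of $F$ beyond $\pm3a$ has mass at most $\kappa$. By symmetry of $\Phi_s$, each such tail of $H$ has mass at most $4\kappa$. Obtain $H'$ by clipping $H$ to $[-3a,3a]$, and let $F'=\Phi_s\star H'$.

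Then $|F-F'|_{KS}\le9\kappa$ and $M_{F'}(\pm a)\le e^{4a^2}$. For $|y|\ge5a$, Markov's inequality gives $|F(y)-F'(y)|\le\kappa e^{-a(|y|-5a)}$. Insert these bounds in

$$M_F(z)-M_{F'}(z)=-z\int e^{zy}(F-F')(y)\,dy.$$

The range $|y|\le5a$ contributes at most $18\kappa e^{5a|z|}$, and the rest at most $2\kappa e^{5a|z|}$. □

**Lemma III.3.** *Assume (E). If $N\le N_k/\lambda$ and $\delta$ is small, then*

$$D_m(\delta)\ge\Big(\frac\delta{C\log(1/\delta)}\Big)^k.$$

*Proof.* Let $\ell=\log(1/\delta)$ and $\kappa=(\delta/(C_1\ell))^k$. We choose $C_1$ last, and the constants $C$ below do not depend on it. Suppose $D_m(\delta)<\kappa$.

Put $a^2=2k\ell$. For small $\delta$ we have $\kappa\ge e^{-a^2}$. Also $a/\sqrt m$ is small, so $M_{G_m}(\pm a)\le e^{a^2}$. Lemma III.2 gives $|e^{\Psi(z)}-M_{H'}(z)|\le\kappa e^{Ck}$ on $|z|=k/a$.

Let $W_1/R$ have law $H'$. Since $(k/(aR))^2\ge\delta/(2Q\ell)$, Cauchy's estimate shows that the Taylor coefficients of $e^{NK_\delta(z)}-Ee^{zW_1}$ through order $2k$ have modulus at most $(C/C_1)^k$.

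Choose $\epsilon>0$ with $(1+2\epsilon)^{r/(r-2)}<\lambda$. By (11), some variable $W_2$ has the moments prescribed by $N(\epsilon z^2/2+K-K_\delta)$ through order $2k$. Let $W_3$ be centered normal with variance $\epsilon N$. Take the three variables independent, and put

$$W=W_1+W_2+W_3,\qquad\Psi^*=N(K+\epsilon z^2).$$

The Taylor coefficients of $e^{\Psi^*-NK_\delta}$ have absolute sum at most $e^{Ck}$. Hence

$$|EW^j-\mathcal L_{\Psi^*}(x^j)|\le j!\,(C/C_1)^k,\qquad j\le2k. \tag{13}$$

Let $q(x)=\sum_{j\le k}c_j(x/k)^j$ be real, with $\sum|c_j|=1$. Since $j!/k^j\le4^k$ for $j\le2k$, (13) gives

$$\mathcal L_{\Psi^*}(q^2)\ge Eq(W)^2-(C/C_1)^k.$$

For large $C_1$, (13) also gives $E(W_1+W_2)^2\le EW^2\le Ck$. So $|W_1+W_2|\le Ck$ with probability at least $1/2$. Because of the term $W_3$, the density of $W/k$ is then at least $e^{-Ck}$ on $[-1,1]$.

Next, $\int_{-1}^1q(ku)^2du\ge e^{-Ck}$. This follows by expanding in orthonormal Legendre polynomials, whose coefficients grow at most exponentially with the degree. Thus $Eq(W)^2\ge e^{-Ck}$.

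For $C_1$ large enough, $\Psi^*$ is therefore $k$-positive. By (4), $N_k\le(1+2\epsilon)^{r/(r-2)}N<\lambda N$, contrary to the hypothesis. □

### D. An Exponential Central Limit Theorem

**Theorem III.1.** *Assume only that $E\xi=0$ and $E\xi^2=1$. If (C) holds, then for every $\delta\in(0,1)$ there is $c>0$ such that $D_m(\delta)\le e^{-cm}$ for all large $m$. Conversely, such a bound for a single $\delta\in(0,1)$ implies (C).*

*Proof.* Assume (C), and first let $\xi$ be bounded, so that (E) holds. Since $D_m$ is nonincreasing, we may take $\delta$ small. By Lemma II.2, a small constant $c'$ makes $k=\lfloor c'N\rfloor$ obey $N\ge2N_k$ for large $m$. Lemma III.1 gives $D_m(\delta)\le2^{-k}$, as required.

In general, let $\xi'$ be $\xi$ conditioned on $|\xi|\le b$. Put $p=P\{|\xi|\le b\}$ and $v=\operatorname{Var}\xi'$. For large $b$, the variable $\xi'$ obeys (C), and we can choose $p'<p$ and $\delta'>0$ with $p'v(1-\delta')\ge1-\delta$.

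Except with exponentially small probability, at least $m'=\lceil p'm\rceil$ indices have $|\xi_j|\le b$. Condition on the set of these indices. The first $m'$ such terms are iid copies of $\xi'$, independent of the other terms. Apply the bounded case, with $\delta'$, to their standardized sum. Convolution and mixing do not increase KS distance, so the claim follows.

For the converse, let $F'=\Phi_{\sqrt{1-\delta}}\star H$ be within $\kappa=2e^{-cm}$ of $G_m$. Integrate by parts on $|y|\le\kappa^{-1/3}$, and use Chebyshev's inequality for $G_m$ outside. The two characteristic functions then differ at $u$ by at most $C(1+|u|)\kappa^{2/3}$. Taking $u=t\sqrt m$,

$$|\varphi(t)|^m\le e^{-(1-\delta)mt^2/2}+C(1+|t|\sqrt m)e^{-2cm/3}.$$

Take $m$-th roots and let $m\to\infty$. We get $|\varphi(t)|\le\max\{e^{-(1-\delta)t^2/2},e^{-2c/3}\}$, which implies (C). □

### E. The Sharp Tradeoff

**Theorem III.2.** *Assume (C) and (E), and let $m\to\infty$.*

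*(a) If $\delta\to0$ and $m\delta^{r/(r-2)}\to\infty$, then*

$$\log(1/D_m(\delta))\asymp m\delta^{r/(r-2)}\log(1/\delta).$$

*If $r=3$, then (2) holds.*

*(b) Let $L=\log(1/\kappa)$, with $L/\log m\to\infty$ and $L/m\to0$. Then $\Delta_m(\kappa)\asymp\big(L/(m\log(m/L))\big)^{1-2/r}$. If $r=3$, then*

$$\Delta_m(\kappa)\sim\Big(\frac{288\gamma_3^2}{\pi^2}\cdot\frac L{m\log(m/L)}\Big)^{1/3}.$$

*(c) Let $r=3$ and $\kappa=m^{-\nu+o(1)}$, where $k<3\nu<k+1$ for an integer $k\ge2$. Then $\Delta_m(\kappa)\sim(N_k/m)^{1/3}$.*

*Proof.* (a) Apply Lemma III.1 with $k=\lfloor c_1N\rfloor$, and Lemma III.3 with $k=\lceil c_2N\rceil$. They give

$$c_1-o(1)\le\frac{\log(1/D_m(\delta))}{N\log(1/\delta)}\le c_2+o(1).$$

Lemma II.2 permits a small $c_1$ and a large $c_2$. When $r=3$, Theorem II.1 permits any $0<c_1<\pi^2/(96\gamma_3^2)<c_2$.

For the other two parts, note that $D_m(\delta)<\kappa$ implies $\Delta_m(\kappa)\le\delta$, while $D_m(\delta)>\kappa$ implies $\Delta_m(\kappa)\ge\delta$.

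(b) Fix $u>0$, and choose $\delta$ so that $N=uL/\log(m/L)$. Then $\delta\to0$, $N\to\infty$ and $N\log(1/\delta)\sim(1-2/r)uL$. By (a), eventually $D_m(\delta)<\kappa$ if $u$ is large, and $D_m(\delta)>\kappa$ if $u$ is small. For $r=3$ the change occurs at $u=288\gamma_3^2/\pi^2$.

(c) Hold $N=m\delta^3$ fixed. If $N>N_k$, Lemma III.1 gives $D_m(\delta)=O(m^{-(k+1)/3})=o(\kappa)$. If $N<N_k$, Lemma III.3 gives $D_m(\delta)\ge m^{-k/3-o(1)}$, which eventually exceeds $\kappa$. □

*Remarks*

- By (c), polynomial accuracy costs variance of order $m^{-1/3}$, and the constant is a step function of $\nu$. On the first step, $2/3<\nu<1$, the cost is $(\gamma_3^2/2m)^{1/3}$.
- If $\xi$ has a bounded density, (a) also holds with total variation in place of KS distance. Only the upper bound on the distance needs checking. Since $\varphi\in L^2$, the estimates on $d(t)$ and Plancherel's identity bound the $L^2$ distance between the densities by $(C\delta)^k$. The total variation distance is then at most $\sqrt{2R}\,(C\delta)^k+P\{|Z|>R\}$. The last probability is at most $2e^{-R^2/4}$, so the exponent is unchanged.

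## IV. The Method under Asymptotically Gaussian Noise

Return to (1), with $Z_i\sim G_m$ and $m=m_n\to\infty$. The law $F_X$ is fixed and has an atom at zero. The procedure is scale equivariant, so we take $\sigma=1$. Assume that some $G_m$ has finite Fisher information $I(G_m)$. This implies (C), and it covers uniform and exponential terms.

Let $F_n$ be the empirical CDF. The procedure of [1] has these steps.

- *Radius.* Choose $\kappa_n\to0$ with $\sqrt n\,\kappa_n\to\infty$. The choice in [1] is $\kappa_n=C\sqrt{\log(n)/n}$.
- *Shape.* Let $F_n^*$, with density $f_n^*$, minimize $I(F)$ subject to $|F-F_n|_{KS}\le\kappa_n$. The minimizer exists by [1, Lemma II.3].
- *Scale.* Let $\hat\sigma_n=\sigma^+(\kappa_n;F_n)$.
- *Rule.* Use the Tweedie rule $\hat\eta_n(y)=y-\hat\sigma_n^2\rho^*(y)$, where $\rho^*=-(f_n^*)'/f_n^*$. Set $\rho^*=0$ wherever $f_n^*=0$.

Let $\mathcal R_n$ be the predictive MSE of $\hat\eta_n$ on a fresh pair $(X,Y)$, minus the Bayes risk. Put $\psi(y)=E\{Z|Y=y\}$, and let $\|\cdot\|$ be the norm of $L^2(F_Y)$. Then $\mathcal R_n=\|\hat\sigma_n^2\rho^*-\psi\|^2$.

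Write $F_\infty=\Phi_1\star F_X$. We work on the event $\Omega_n=\{|F_n-F_Y|_{KS}\le\kappa_n/2\}$, whose probability tends to 1 by the Dvoretzky–Kiefer–Wolfowitz inequality. The next lemma shows that only the scale step can fail.

**Lemma IV.1.** *For any $m_n\to\infty$, we have $\hat\sigma_n\le1+o_P(1)$ and*

$$\mathcal R_n=(1-\hat\sigma_n^2)^2I(F_\infty)+o_P(1).$$

*Proof.* If laws $\Phi_s\star H_j$ with a fixed $s>1$ converged to $F_\infty$, then $|Ee^{itX}|\le e^{-(s^2-1)t^2/2}$, and $X$ would have no atom. Since $F_n\to F_\infty$ on $\Omega_n$, this proves the first claim.

Johnson and Barron [16] show that $I(G_m)\to1$ once some $I(G_m)$ is finite. In particular $G_m\to\Phi_1$ in total variation. Let $\rho_Z$ and $\rho$ be the scores $-f'/f$ of $G_m$ and $F_Y$. Then

$$E(\rho_Z(Z)-Z)^2=I(G_m)-1,\qquad\rho(Y)=E\{\rho_Z(Z)|Y\}.$$

Hence $\|\rho-\psi\|\to0$. The variables $Z^2$ are uniformly integrable, and therefore so are the $\rho(Y)^2$.

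The MMSE $1-\|\psi\|^2$ converges to its value under Gaussian noise. Indeed, clipping the estimand $Z$ at a high level changes the MMSE uniformly little. The MMSE of a bounded estimand is continuous in total variation. So $I(F_Y)=\|\rho\|^2\to I(F_\infty)$.

On $\Omega_n$ the law $F_Y$ is feasible in the shape step, and $F_n^*\to F_\infty$. Lower semicontinuity of $I$ gives $I(F_Y)-I(F_n^*)\to0$. Now use Huber's variational argument [17, Ch. 4]. The right derivative of $I((1-t)F_n^*+tF_Y)$ at $t=0$ is nonnegative. Computing it by monotone convergence gives

$$\int_{\{f_n^*>0\}}(\rho^*-\rho)^2dF_Y\le I(F_Y)-I(F_n^*)\to0.$$

Bounded Fisher information makes the $\sqrt{f_n^*}$ equicontinuous. So $f_n^*$ converges locally uniformly to the positive density of $F_\infty$, and $F_Y\{f_n^*=0\}\to0$. By uniform integrability $\|\rho^*-\rho\|\to0$, and the formula follows. □

**Theorem IV.1.** *(a) If $\log(1/\kappa_n)/m_n\to0$, then $\hat\sigma_n\to1$ and $\mathcal R_n\to0$ in probability.*

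*(b) Suppose $X$ is bounded and (E) holds. If $\kappa_n\le e^{-cm_n}$ along a subsequence, for some $c>0$, then there is $\delta>0$ such that along it*

$$P\{\hat\sigma_n^2\le1-\delta\ \text{ and }\ \mathcal R_n\ge\delta^2I(F_\infty)/2\}\to1.$$

*In particular, for bounded $X$ and under (E), the rule with the radius of [1] attains the Bayes risk if and only if $m_n/\log n\to\infty$.*

*Proof.* (a) Fix $\delta\in(0,1)$. By Theorem III.1, $D_m(\delta)<\kappa_n/2$ for large $n$. Convolving with $F_X$ shows that $\hat\sigma_n^2\ge1-\delta$ on $\Omega_n$. Now apply Lemma IV.1.

(b) Choose $\alpha\in(0,1)$ with $\alpha^2<c$, so small that $\Lambda$ is analytic and $|\Lambda(\zeta)|\le|\zeta|^2$ on $|\zeta|\le\alpha$. For $\zeta=u+iv$,

$$\operatorname{Re}\Lambda(\zeta)-\Lambda(u)+\frac{v^2}2=\frac{\gamma_r}{r!}\big(\operatorname{Re}(\zeta^r)-u^r\big)+O(|\zeta|^{r+1}).$$

By (5), this is positive for small $\zeta$ on a ray. So there are $\delta,\eta>0$ and a closed disc $\mathcal D\subset\{|\zeta|\le\alpha/10\}$ on which

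$$\operatorname{Re}\Lambda(\zeta)\ge\Lambda(u)-(1-\delta)v^2/2+\eta. \tag{14}$$

Suppose $\Omega_n$ occurs and $\hat\sigma_n^2>1-\delta$. Then $F_Y$ is within $2\kappa_n$ of some $\Phi_{\sqrt{1-\delta}}\star H$. For large $n$, Lemma III.2 applies to $F_Y$ with $a=\alpha\sqrt m$ and $\kappa=e^{-a^2}$. Use it at $z=\sqrt m\,\zeta$ and at $z=\sqrt m\,u$. Since $|M_{H'}(z)|\le M_{H'}(\operatorname{Re}z)$, we get on $\mathcal D$

$$|M_{F_Y}(\sqrt m\,\zeta)|\le e^{-(1-\delta)mv^2/2}M_{F_Y}(\sqrt m\,u)+40e^{-\alpha^2m/2}.$$

Now $M_{F_Y}(\sqrt m\,\zeta)=M_{F_X}(\sqrt m\,\zeta)e^{m\Lambda(\zeta)}$, and $|\Lambda|\le\alpha^2/100$ on $\mathcal D$. Because $X$ is bounded, the subharmonic function

$$g_m(\zeta)=m^{-1}\log|M_{F_X}(\sqrt m\,\zeta)|$$

is at most $O(m^{-1/2})$ on the unit disc. Dividing the previous inequality by $|e^{m\Lambda(\zeta)}|$ and using (14), we find $g_m\le-c'$ on $\mathcal D$, for a fixed $c'>0$.

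The maximum principle on the unit disc minus $\mathcal D$ gives $g_m(0)\le-c''+O(m^{-1/2})$ with $c''>0$. But $g_m(0)=0$, a contradiction for large $n$. So $\hat\sigma_n^2\le1-\delta$ on $\Omega_n$, and Lemma IV.1 completes the proof. □

*Remarks*

- The errors in (b) are asymptotically Gaussian in Stein's sense. For smooth compactly supported $h$,
  $$|E\{Zh(Z)-h'(Z)\}|^2\le(I(G_m)-1)\,Eh(Z)^2.$$
  So asymptotic normality alone does not suffice when $\sigma$ is unknown. When $\sigma$ is known, the proof of Lemma IV.1 shows that any $m_n\to\infty$ suffices.
- The failure can be repaired if $m_n$ is known. By (a), the radius $\max\{C\sqrt{\log(n)/n},\,e^{-\sqrt{m_n}}\}$ attains the Bayes risk for every $m_n\to\infty$.
- Theorem III.2 also measures the bias above the threshold. On $\Omega_n$ we have $1-\hat\sigma_n^2\le\Delta_m(\kappa_n/2)$ for every $F_X$, and $1-\hat\sigma_n^2\ge\Delta_m(2\kappa_n)$ when $X\equiv0$. Take the radius of [1], assume (E) with $\gamma_3\ne0$, and let $\log n\ll m=n^{o(1)}$. Then
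  $$1-\hat\sigma_n^2\le(1+o_P(1))\Big(\frac{144\,\gamma_3^2\log n}{\pi^2\,m\log(m/\log n)}\Big)^{1/3},$$
  with equality for the zero signal.
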